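\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ClipFloor}{ClipFloor}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\at}[1]{^{(#1)}}

\title{Sharp Rates for Smoothing Converted Spiking Neural Networks\\ in Scientific Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Physics-Informed Neural Network (PINN) converted to a rate-coded Spiking Neural Network (SNN) with $T$ time steps becomes a step function with error of order $1/T$. We determine how much of this error post-processing can remove, for generic deep $\tanh$ networks with $d$ inputs. The main theorem shows that conversion errors decorrelate over input distances of order $1/T$, although the rounding is deterministic and each layer rounds the rounded output of the previous one. Up to logarithms, a low-pass filter then has error $T^{-3/2}$ for $d=1$ and $T^{-2}$ for $d\ge2$, and extrapolation in $T$ gives $T^{-1-d/2}$ in every dimension. These exponents are sharp, and the upper bounds extend to all derivatives and to the PDE residual. For arbitrary decoders of the spike counts, the optimal rate is $T^{-1-d}$.
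\end{abstract}

\section{Introduction}
Scientific machine learning uses a network differently from image classification. The object of interest is a whole field, evaluated at many neighboring inputs, and its derivatives matter as much as its values. In particular, a PINN \cite{raissi} is trained so that its derivatives satisfy a differential equation.

SNNs offer a way to evaluate such fields on low-power hardware. Zhang et al.\ \cite{zhang} converted $\tanh$ PINNs to SNNs, and spiking PINNs have since been run on Loihi 2 \cite{theilman}. Conversion replaces each activation by a staircase with steps of height $1/T$. The output is therefore piecewise constant, and its pointwise derivatives say nothing about the equation. For the Burgers equation, Zhang et al.\ observed that discarding the high Fourier modes of the output reduces the error.

This observation raises a question. \emph{Does smoothing improve only the constant in the $1/T$ law, or does it improve the exponent, and if so, how far?} If rounding errors at distinct inputs were independent, a filter on a fine enough grid would remove all of their fluctuation. They are in fact deterministic functions of the input, and a later layer can mix the fast oscillations of an earlier one down to frequency zero.

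We answer the question with three results.
\begin{enumerate}
\item We split the conversion error into an explicit smooth bias and a fluctuation with correlation length $O(1/T)$, at any depth (Theorem \ref{thm:cov}). This gives convergence rates for the smoothed SNN and its PDE residual (Corollary \ref{cor:pinn}).
\item We show that the fluctuation surviving a filter has exact order $T^{-1-d/2}$ as soon as there are two hidden layers (Theorem \ref{thm:sharp}). The cause is a resonance between layers, present in almost every network.
\item We show that the best rate for any decoder of the spike counts is $T^{-1-d}$ (Theorem \ref{thm:decoder}).
\end{enumerate}

\section{Related Work}
\paragraph{SNN conversion:} Analyses of rate-coded conversion treat one input at a time and give errors $O(1/T)$ \cite{rueckauer,deng,bu}, or bound the output error by layerwise errors \cite{li,zhang}. The recent tracking bound for leaky neurons in \cite{oh} is likewise of first order in the inverse time constant. Centering the rounding error by a half-step shift is due to \cite{deng,bu}. Faster rates are possible with other neural codes \cite{stockl}. We keep the rate code, and we know of no earlier rate for its spatially filtered output.

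\paragraph{Quantization noise:} The white noise model goes back to Bennett \cite{bennett}. It is asymptotically valid for a fixed finite set of linear measurements under general conditions \cite{jimenez}. The closest results to ours are those of Wang and Xu \cite{wang}, who build on G\"unt\"urk \cite{gunturk}. They round frame coefficients once, with step $\delta$, and reconstruct linearly. At high redundancy they obtain error $O(\delta^{3/2})$ for frames along suitable curves and $O(\delta^{1+d/2})$ for frames equidistributed on the $d$-dimensional sphere; lower bounds appear in \cite{wang,zhou}. The same square-root cancellation occurs in Kendall's theorem on lattice points in a random oval \cite{kendall}. Those problems have one rounding and a smooth phase. In a deep network the roundings are nested, so the phase is itself discontinuous. We handle this by integrating by parts in the weights, in the spirit of the transversality method \cite{peres}.

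\paragraph{Consistent reconstruction:} For linear measurements, decoders that reproduce the quantized data can double the exponent of the oversampling gain, and counting cells gives a matching lower bound \cite{thao,goyal,powell}. Theorem \ref{thm:decoder} carries both ideas over to deep networks.

\section{Method}
\subsection{SNN conversion setup}
Let $\Omega=[0,1]^d$ and $f=\tanh$. The network has $n$ hidden layers of widths $N_1,\dots,N_n\ge d+1$, and $N_0=d$. Starting from $y\at0=s\at0=x\in\Omega$, the original and converted networks compute
\begin{equation}\label{eq:model}
\begin{aligned}
y\at l&=f(W\at l y\at{l-1}+b\at l), & u&=c\cdot y\at n+c_0,\\
s\at l&=\ClipFloor(W\at l s\at{l-1}+b\at l), & u_T&=c\cdot s\at n+c_0,
\end{aligned}
\end{equation}
where
\[
\ClipFloor(z)=T^{-1}\lfloor Tf(z)+v\rfloor,\qquad v\in[0,1).
\]
We call the conversion \emph{centered} if $v=1/2$.

The recursion \eqref{eq:model} is the rate model of \cite{li,zhang}. Since \cite{zhang} gives no formula for the $\tanh$ staircase, we use the uniform one that converges to $\tanh$. Its numerator is the net spike count of an integrate-and-fire neuron with current $f(z)$ and initial potential $v$, which emits $+1$ at potential $\ge1$ and $-1$ at potential $<0$, and resets by subtraction. Thus \eqref{eq:model} is exact when the layers run one after another. It also has an exact event-driven realization \cite{yan}.

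Number the hidden neurons $1,\dots,M$, layer by layer. Neuron $j$ has parameters $\theta_j=(w_j,b_j)$, and in the original network it has pre-activation $z_j$ and output $y_j=f(z_j)$. The vector $\theta$ collects all the $\theta_j$ and the readout $(c,c_0)$.

Some genericity is necessary: if $W\at1=0$, the error is constant in $x$ and smoothing does nothing. We therefore let $\theta$ have an \emph{arbitrary} law $\PP$ with a Lebesgue density, independent of $T$. We write $X_T=O_\PP(a_T)$ if $\lim_{L\to\infty}\limsup_T\PP(|X_T|>La_T)=0$. We say that $X_T$ has \emph{exact order} $a_T$ if, in addition, $\liminf_T\PP(|X_T|\ge\delta a_T)>0$ for some $\delta>0$. Constants may depend on the architecture and on fixed cutoffs and bounded parameter sets, but not on $T$ or the inputs.

\subsection{Bias and fluctuation of the conversion error}
Let $U(x,\theta,\xi)$ be the output of the original network when $\xi_j$ is added to the output of neuron $j$, for each $j$. This function is real analytic. For a multi-index $\beta$, put
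\[
U_\beta=\frac{\partial_\xi^\beta U(x,\theta,0)}{\beta!},\qquad
m_\beta=\prod_j m_{\beta_j},\qquad m_k=\int_{v-1}^v t^k\,dt,\qquad
B_i=\sum_{|\beta|=i}m_\beta U_\beta .
\]
Define the smooth part $\bar u_T$ and the fluctuation $r_T$ by
\begin{equation}\label{eq:split}
u_T=\bar u_T+r_T,\qquad \bar u_T=u+\sum_{i=1}^{d+1}T^{-i}B_i .
\end{equation}
With $G_j=\partial_{\xi_j}U(x,\theta,0)$, we have $B_1=(v-\frac12)\sum_jG_j$. For centered conversion all odd $B_i$ vanish, and $B_2=\frac1{24}\sum_j\partial^2_{\xi_j}U(x,\theta,0)$.

\begin{theorem}\label{thm:cov}
For every smooth compactly supported function $\chi(\theta)$, all $T\ge1$ and all $x,x'\in\Omega$,
\begin{equation}\label{eq:cov}
\Big|\int\chi\,r_T(x)\,r_T(x')\,d\theta\Big|\le CT^{-2}\,(1+T|x-x'|)^{-d-1/2}.
\end{equation}
Let $\mu$ be the uniform probability measure on $\Omega\cap h\Z^d$ with $0<h\le1$, or Lebesgue measure on $\Omega$ with $h=0$. For every bounded box $\Theta$ of parameters and every orthogonal projection $\Pi$ of rank $K$ in $L^2(\mu)$,
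\begin{equation}\label{eq:proj}
\int_\Theta\|\Pi r_T\|^2_{L^2(\mu)}\,d\theta\le CK\,T^{-2}\,(T^{-d}+h^d),
\end{equation}
where $C$ does not depend on $h$, $K$ or $\Pi$.
\end{theorem}

The proofs of the theorems and the corollary are in the Appendix. The idea here is to move the weights and bias of one neuron so that its input at $x'$ stays fixed while its input at $x$ sweeps through many steps of the staircase.

Estimate \eqref{eq:proj} covers an FFT that retains $K$ modes. The bound is the one that $\min(h^{-d},T^d)$ independent errors would give.

\section{Results}
\subsection{Function regression}
Without post-processing, the rate $1/T$ cannot be improved for nonconstant $u$, whatever weights a calibration assigns to the SNN. Along a line, each first-layer count is monotone, so $u_T$ has at most $2TN_1+1$ constant pieces. On a small cube where some partial derivative of $u$ stays away from zero, a piece of length $\ell$ in that direction contributes at least a constant times $\ell^2$ to the $L^1$ error along the line. By Cauchy--Schwarz, $\|u_T-u\|_{L^1}\ge C^{-1}T^{-1}$.

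A linear filter computes integrals $\int\varphi u_T$, and these converge faster. To remove the bias as well, we combine $p$ centered runs by Richardson extrapolation:
\[
u_T^{[p]}=\sum_{q=1}^p\alpha_qu_{qT},\qquad \alpha_q=\prod_{\substack{1\le q'\le p\\ q'\ne q}}\frac{q^2}{q^2-q'^2}.
\]
The weights sum to one and cancel the powers $T^{-2},\dots,T^{-2p+2}$ in \eqref{eq:split}. For example, $u_T^{[1]}=u_T$ and $u_T^{[2]}=(4u_{2T}-u_T)/3$.

\begin{theorem}\label{thm:sharp}
Let the conversion be centered, $n\ge2$ and $2p\ge1+d/2$. For every continuous real function $\varphi\not\equiv0$ on $\Omega$,
\[
\int_\Omega\varphi\,(u_T^{[p]}-u)\,dx\quad\text{has exact order}\quad T^{-1-d/2}.
\]
\end{theorem}

One run suffices for $d\le2$ and two runs for $d\le6$. Since $\PP$ is arbitrary, the rate is not faster on any parameter set of positive measure, even along a subsequence of $T$.

The lower bound is an effect of depth. If $n=1$, all $w_j\ne0$, and $\varphi$ is smooth and supported inside $\Omega$, then the centered error $\int\varphi(u_T-u)$ is $O(T^{-A})$ for every $A$. This is Lemma \ref{lem:ibp}, applied for each neuron on lines parallel to $w_j$. With a second layer, there are points where the gradient of a second-layer output is an integer combination of first-layer gradients. At such a point one harmonic of the error stops oscillating, even if no neuron has a critical point.

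\subsection{PINNs}
Let $\Pi_T$ be the $L^2(\Omega)$ projection onto polynomials of degree at most $\lceil\log^2T\rceil$ in each variable. This is the analogue of Fourier truncation for nonperiodic fields.

\begin{corollary}\label{cor:pinn}
Let the conversion be centered, let $m\ge0$, and put $\gamma=\min(2,1+d/2)$. Then
\begin{equation}\label{eq:cm}
\|\Pi_Tu_T-u\|_{C^m(\Omega)}=O_\PP\big(T^{-\gamma}(\log T)^{4m+3d+1}\big).
\end{equation}
For almost every fixed $\theta$, this bound holds along the powers of two, and also for all $T$ outside a set of density zero. The same statements hold for $u_T^{[p]}$ with $\gamma=1+d/2$ if $2p\ge1+d/2$.

If $n\ge2$, then $\int_\Omega(u_T-u)$ has exact order $T^{-\min(2,1+d/2)}$. If instead $v\ne1/2$, it has exact order $T^{-1}$.
\end{corollary}

By the last two statements, no smoothing that preserves the mean has a better exponent, whatever its cutoff. They also show that centering, which affects only the constant before filtering, affects the exponent afterwards.

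Suppose that $\mathcal N$ is a differential operator of order $m$, locally Lipschitz in the field and its derivatives. Then $\|\mathcal N[\Pi_Tu_T]-\mathcal N[u]\|_\infty$ also obeys \eqref{eq:cm}. So the smoothed SNN satisfies the PDE and its boundary conditions as well as the PINN does, up to this error. Applied to each output component, this covers the Poisson, diffusion-reaction, wave, Burgers and Navier--Stokes operators in \cite{zhang}. All have $d\ge2$, counting time as an input, and hence $\gamma=2$.

\subsection{Separable PINNs}
A separable PINN \cite{cho} has the form $\sum_k\prod_{a=1}^du_{a,k}(x_a)$, with one subnetwork per coordinate. If the decoded outputs are multiplied, $\Pi_T$ acts on each factor separately. Corollary \ref{cor:pinn} in dimension one then gives error $T^{-3/2}$, up to logarithms, in every $C^m$ norm. With two or more hidden layers this exponent is sharp for each factor, whatever the dimension of the PDE.

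\subsection{Arbitrary decoders of the spike counts}
A \emph{decoder} is any measurable rule that receives the readout $(c,c_0)$ and the counts $Ts\at l(x)$, for all $l\ge1$ and $x\in\Omega$, and returns a function $\hat u_T$. This includes every post-processing of $u_T$. Call $\theta'$ \emph{consistent} if it has the same readout and produces the same counts as $\theta$.

\begin{theorem}\label{thm:decoder}
Let the conversion be centered and $n\ge2$.
\begin{enumerate}
\item[(a)] For all decoders and every $x_0\in\Omega$,
$\ \lim_{\delta\to0}\sup_T\PP\big(|\hat u_T(x_0)-u(x_0)|\le\delta T^{-1-d}\big)=0$.
\item[(b)] The supremum of $|\theta'-\theta|$ over consistent $\theta'$ is $O_\PP(T^{-1-d})$. Hence any consistent network recovers $u$ at this rate in every $C^m$ norm.
\end{enumerate}
\end{theorem}

Part (b) measures the information in the counts and is not proposed as an efficient method. Table \ref{tab} collects the rates.

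\begin{table}[h]
\centering
\caption{Sharp rates for generic networks with $n\ge2$, ignoring logarithms.}\label{tab}
\begin{tabular}{l|ccc}
\toprule
Post-processing & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
None, or a filter without centering & $T^{-1}$ & $T^{-1}$ & $T^{-1}$\\
Centering and filter & $T^{-3/2}$ & $T^{-2}$ & $T^{-2}$\\
Centering, filter and extrapolation & $T^{-3/2}$ & $T^{-2}$ & $T^{-1-d/2}$\\
Best decoder of all spike counts & $T^{-2}$ & $T^{-3}$ & $T^{-1-d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Smoothing a converted PINN raises its order of convergence and restores its derivatives. The gain is in time steps per evaluation, and it relies on evaluating the field at many inputs. Resonances between layers limit the gain from linear filtering.

The results are asymptotic for a fixed architecture, and we have not estimated the constants or run experiments. They concern the rate model \eqref{eq:model} with a fixed offset. They do not cover spike-timing errors, parameter corrections fitted separately for each $T$, or the error plateau at large $T$ reported in \cite{zhang}. The law of the trained parameters is assumed to have a density, and certifying the rates for one given network remains open.

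\section*{Appendix}
Write $\sigma=d+\frac12$ and $e(t)=\exp(2\pi\ii t)$. A \emph{wave} is a bounded measurable $1$-periodic function with mean zero. Parameters always range over a bounded box, on which all pre-activations are bounded and $f'$ is bounded below. By tightness and absolute continuity of $\PP$, an $O_\PP$ bound follows from the corresponding bound for Lebesgue measure on every box. We use repeatedly that a nonzero real analytic function vanishes only on a null set.

\begin{lemma}\label{lem:ibp}
Let $g$ be a wave, let $H\in C^A(\R)$ be supported in $[-R,R]$, and let $|z|\le R$ and $0\le\delta\le R$. Then
\[
\Big|\int H(\tau)\,g\big(Tf(z+\delta\tau)\big)\,d\tau\Big|\le C_{A,R}\,\|g\|_\infty\|H\|_{C^A}(1+T\delta)^{-A}.
\]
\end{lemma}
\begin{proof}
Assume $T\delta\ge1$, as the other case is trivial. The wave $g$ has a primitive $g_1$ that is a wave with $\|g_1\|_\infty\le\|g\|_\infty$. Almost everywhere,
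\[
g(Tf(z+\delta\tau))=\frac1{T\delta f'(z+\delta\tau)}\,\frac d{d\tau}\,g_1(Tf(z+\delta\tau)).
\]
Integrate by parts $A$ times. All derivatives of $1/f'$ are bounded on bounded intervals.
\end{proof}

\begin{lemma}\label{lem:sep}
For $\Delta_l=y\at l(x)-y\at l(x')$ and any box $\Theta$,
$\ \int_\Theta(1+T|\Delta_l|)^{-\sigma}d\theta\le C(1+T|x-x'|)^{-\sigma}$.
\end{lemma}
\begin{proof}
Let $x\ne x'$ and $l\ge1$. By the mean value theorem, $|\Delta_l|\ge C^{-1}|W\at l\Delta_{l-1}|$. If $W\at l$ is uniform in a box and $\nu$ is a unit vector, then $W\at l\nu$ has a density on $\R^{N_l}$ bounded independently of $\nu$. Since $\sigma<N_l$, it follows that $\int|W\at l\nu|^{-\sigma}dW\at l\le C$. Integrating over layers $l,l-1,\dots,1$ in turn gives $\int_\Theta|\Delta_l|^{-\sigma}\le C|x-x'|^{-\sigma}$. Now use $(1+T|\Delta_l|)^{-\sigma}\le\min(1,T^{-\sigma}|\Delta_l|^{-\sigma})$.
\end{proof}

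Let neuron $j$ lie in layer $l$. A \emph{term of type $(j,x)$} is a function of $\theta$ of the form
\[
H(\theta)\,g\big(Tf(w_j\cdot s+b_j)\big)
\]
with the following properties, all bounds being uniform in $T$ and the inputs:
\begin{itemize}
\item $g$ is a wave;
\item $s$ is a measurable function of the parameters of the layers before $l$, and $|s-y\at{l-1}(x)|\le C/T$;
\item $H$ is measurable, bounded, supported in a fixed box, and smooth in $(\theta_j,\dots,\theta_M)$, with each derivative in these variables bounded.
\end{itemize}
No regularity in $\theta_1,\dots,\theta_{j-1}$ is required.

\begin{lemma}\label{lem:terms}
(a) The integral over $\theta$ of a term is $O(T^{-A})$ for every $A$. The same holds for a product of terms of types $(j,x)$ and $(j',x')$ with $j\ne j'$.

(b) For all $j,j'$, the integral of such a product is $O((1+T|x-x'|)^{-\sigma})$.
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{lem:ibp} in the variable $b_j$. If $j>j'$, the product is itself a term of type $(j,x)$.

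(b) By (a), assume $j=j'$. Fix all parameters except $\theta_j$. This fixes the vectors $s,s'$ of the two terms. Put $\delta=|s-s'|$ and choose a unit vector $\nu$ with $s-s'=\delta\nu$. Along the lines
\[
(w_j,b_j)+\tau\,(\nu,-\nu\cdot s'),
\]
the quantity $w_j\cdot s'+b_j$ is constant, while $w_j\cdot s+b_j$ moves at speed $\delta$. The direction vector has length between $1$ and $C$. Applying Lemma \ref{lem:ibp} on each line bounds the integral over $\theta_j$ by $C(1+T\delta)^{-\sigma}$. Since $\delta\ge|\Delta_{l-1}|-C/T$, this is at most $C(1+T|\Delta_{l-1}|)^{-\sigma}$. Lemma \ref{lem:sep} finishes the proof.
\end{proof}

Let $\psi(t)=\lfloor t+v\rfloor-t$, so that $\int_0^1\psi^k=m_k$. In the run with $qT$ steps, neuron $j$ makes the rounding error $\varepsilon_j/(qT)$, where
\[
\varepsilon_j=\psi\big(qTf(w_j\cdot s\at{l-1}(x)+b_j)\big).
\]
Thus $u_{qT}=U(x,\theta,\varepsilon/(qT))$ exactly, and $|s\at l-y\at l|\le C/T$. For fixed $x$, the number $\varepsilon_j$ depends only on $\theta_1,\dots,\theta_j$.

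\begin{lemma}\label{lem:expand}
Fix $q\ge1$ and a smooth compactly supported $\chi$. Each function $\chi\,(\varepsilon^\beta-m_\beta)$ is a sum of terms of types $(j,x)$, $1\le j\le M$. The function $\chi\,qT\,r_{qT}(x)$ is a sum of boundedly many such terms and a remainder $O(T^{-d-1})$.
\end{lemma}
\begin{proof}
Telescoping gives
\[
\varepsilon^\beta-m_\beta=\sum_{j=1}^M\Big(\prod_{i<j}\varepsilon_i^{\beta_i}\Big)\big(\varepsilon_j^{\beta_j}-m_{\beta_j}\big)\prod_{i>j}m_{\beta_i}.
\]
The first factor does not depend on $\theta_j,\dots,\theta_M$, and $t\mapsto\psi(qt)^{\beta_j}-m_{\beta_j}$ is a wave. This proves the first claim. The second follows from Taylor's formula:
\begin{equation}\label{eq:taylor}
qT\,r_{qT}=\sum_{1\le|\beta|\le d+1}(qT)^{1-|\beta|}U_\beta\,(\varepsilon^\beta-m_\beta)+O(T^{-d-1}).\qedhere
\end{equation}
\end{proof}

In the next two lemmas, $n\ge2$, $v=1/2$, and $j=N_1+1$ is the first neuron of the second layer. For $i\le N_1$, let $J_i=f'(z_j)w_{ji}$ be the derivative of $y_j$ with respect to $y_i$. For $k\in\Z^{N_1}$, define
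\[
\Phi=y_j+\sum_{i\le N_1}k_iy_i,\qquad F=G_j\prod_{i\le N_1}\sinc(k_i+J_i),\qquad \sinc t=\frac{\sin\pi t}{\pi t}.
\]
Both are functions of $(x,\theta)$, and $\nabla$ denotes the gradient in $x$.

\begin{lemma}\label{lem:res}
Let $\varphi\not\equiv0$ be continuous. For almost every $\theta$ there is $k$ such that $\Phi(\cdot,\theta)$ has a nondegenerate critical point inside $\Omega$ at which $\varphi F\ne0$.
\end{lemma}
\begin{proof}
Fix an interior point $x_0$ with $\varphi(x_0)\ne0$. The analytic function $G_j(x_0,\cdot)$ is positive when all weights are positive, and each $J_i(x_0,\cdot)$ is nonconstant. So for almost every $\theta$,
\begin{equation}\label{eq:open}
G_j(x_0)\ne0,\qquad J_i(x_0)\notin\Z\quad(i\le N_1).
\end{equation}
For almost all weights, any $d$ of $w_1,\dots,w_{d+1}$ are independent. Then $\sum_{i\le d+1}a_iw_i=0$ for some coefficients $a_i\ne0$ that depend only on the weights. Put $\lambda_i=a_i/f'(z_i(x_0))$ for $i\le d+1$, and $\lambda_i=0$ otherwise. The function $\lambda\cdot y\at1$ has a critical point at $x_0$. Since $f''=-2ff'$, its Hessian there is
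\[
-2\sum_{i\le d+1}a_i\,y_i(x_0)\,w_iw_i^\top .
\]
The determinant is a polynomial in $(y_1(x_0),\dots,y_{d+1}(x_0))$ that is nonzero at $(1,\dots,1,0)$. It is therefore nonzero for almost all biases.

Let $k$ be a nearest integer vector to $L\lambda$. As $L\to\infty$, $\Phi/L\to\lambda\cdot y\at1$ in $C^2(\Omega)$. Hence, for large $L$, $\Phi$ has a nondegenerate critical point, and it tends to $x_0$. The conditions \eqref{eq:open} and $\varphi\ne0$ hold on a neighborhood of $x_0$ independent of $k$, and they imply $\varphi F\ne0$.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $k,q,\chi$ and put $I_{q,T}(x,x')=\int\chi\,qT\,r_{qT}(x)\,e(-T\Phi(x'))\,d\theta$. Then $|I_{q,T}(x,x')|\le C(1+T|x-x'|)^{-\sigma}$. For interior $x$ and $\omega\in\R^d$,
\[
\lim_{T\to\infty}I_{q,T}(x,x+\omega/T)=\mathbf 1_{q=1}\,\frac{\ii}{2\pi}\int\chi\,F(x)\,e(-\omega\cdot\nabla\Phi(x))\,d\theta .
\]
\end{lemma}
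\begin{proof}
Multiplied by a smooth cutoff equal to one on the support of $\chi$, the function $e(-T\Phi(x'))$ is a term of type $(j,x')$, with wave $e(-t)$ and $s=y\at1(x')$. The bound follows from Lemmas \ref{lem:terms} and \ref{lem:expand}.

Put $\tilde\chi=\chi\,e(-\omega\cdot\nabla\Phi(x))$. By \eqref{eq:taylor} and Taylor expansion of $\Phi$,
\[
I_{q,T}(x,x+\omega/T)=\sum_{i=1}^M\int\tilde\chi\,G_i\,\varepsilon_i\,e(-T\Phi(x))\,d\theta+O(1/T).
\]
The summands with $i\ne j$ tend to zero by Lemma \ref{lem:terms}(a). Let $t=Tf(w_j\cdot s\at1(x)+b_j)$. Then $\varepsilon_j=\psi(qt)$ and $t-Ty_j=q^{-1}\sum_{i\le N_1}J_i\varepsilon_i+O(1/T)$, so
\[
\varepsilon_j\,e(-T\Phi(x))=\psi(qt)e(-t)\,Q+O(1/T),\qquad Q=e\Big(\sum_{i\le N_1}\big(q^{-1}J_i\varepsilon_i-Tk_iy_i\big)\Big).
\]
The factor $Q$ has bounded derivatives in $\theta_j,\dots,\theta_M$. By Lemma \ref{lem:terms}(a), we may replace the periodic function $\psi(qt)e(-t)$ by its mean. For $q\ge2$ the mean is zero, because $\psi(qt)$ has period $1/q$. For $q=1$ it is $-\int_{-1/2}^{1/2}t\,e(-t)\,dt=\ii/(2\pi)$.

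When $q=1$, the numbers $Ty_i+\varepsilon_i$ with $i\le N_1$ are integers, so $Q=e(\sum_i(k_i+J_i)\varepsilon_i)$. Expand this as a uniformly convergent power series in $\varepsilon$. By Lemmas \ref{lem:terms}(a) and \ref{lem:expand}, each $\varepsilon^\beta$ may be replaced by $m_\beta$ in the limit. This replaces $Q$ by $\prod_i\sinc(k_i+J_i)$.
\end{proof}

We now prove the statements of the main text.

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Write $\chi=\chi\chi_1$ with a smooth cutoff $\chi_1$. Expand $\chi\,Tr_T(x)$ and $\chi_1Tr_T(x')$ by Lemma \ref{lem:expand} and apply Lemma \ref{lem:terms}(b). The remainders contribute $O(T^{-d-1})$, which is $O((1+T|x-x'|)^{-\sigma})$ on $\Omega$. This proves \eqref{eq:cov}.

Since $\sigma>d$, we have $\sup_x\int(1+T|x-x'|)^{-\sigma}d\mu(x')\le C(T^{-d}+h^d)$. Take $\chi\ge\mathbf 1_\Theta$ and use $2|\varphi(x)\varphi(x')|\le|\varphi(x)|^2+|\varphi(x')|^2$ to get
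\[
\int_\Theta\Big|\int\varphi\,r_T\,d\mu\Big|^2d\theta\le CT^{-2}(T^{-d}+h^d)\,\|\varphi\|^2_{L^2(\mu)}.
\]
Summing over an orthonormal basis of the range of $\Pi$ gives \eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put
\[
X_T=T^{1+d/2}\int\varphi\,(u_T^{[p]}-u)\,dx=T^{d/2}\sum_{q=1}^p\frac{\alpha_q}q\int\varphi\,qT\,r_{qT}\,dx+D_T .
\]
The bias $D_T$ is a fixed linear combination of the functions $T^{1+d/2-i}\int\varphi B_i$ with $i\ge2p$. It is smooth in $\theta$, and it and its derivatives are locally bounded uniformly in $T$. By Theorem \ref{thm:cov}, $X_T$ is bounded in $L^2$ of every box. This is the upper bound.

For the lower bound we correlate $X_T$ with a bounded oscillating function. Take $\theta_0$ and $k$ as in Lemma \ref{lem:res}. By the implicit function theorem, there are a ball $V$ about $\theta_0$, a closed ball $\mathcal B$ inside $\Omega$, and a smooth $\eta$ supported inside $\mathcal B$ with the following property. For $\theta\in\overline V$, the map $\nabla\Phi$ is a diffeomorphism of $\mathcal B$ onto its image, and it vanishes at a point $x_*(\theta)$ where $\eta=1$ and $\varphi F\ne0$. Define
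\[
Z_T(\theta)=T^{d/2}\int\eta(x')\,e(-T\Phi(x',\theta))\,dx' .
\]
An oscillatory integral with one nondegenerate critical point is $O(T^{-d/2})$, uniformly over compact smooth families \cite[\S7.7]{hormander}. So $|Z_T|\le C$ on $V$.

Let $\chi\in C_c^\infty(V)$. Lemma \ref{lem:terms}(a) gives $\int\chi D_TZ_T\to0$. Substituting $x'=x+\omega/T$,
\[
\int\chi X_TZ_T\,d\theta=\sum_q\frac{\alpha_q}q\int_\Omega\int_{\R^d}\varphi(x)\,\eta(x+\omega/T)\,I_{q,T}(x,x+\omega/T)\,d\omega\,dx+o(1).
\]
By Lemma \ref{lem:limit}, the integrand is dominated by $C(1+|\omega|)^{-\sigma}$, and the limit is
\[
\frac{\ii\alpha_1}{2\pi}\int_\Omega\int_{\R^d}\varphi\,\eta\,\Big[\int\chi F\,e(-\omega\cdot\nabla\Phi)\,d\theta\Big]\,d\omega\,dx .
\]
The outer integrals converge absolutely, so we may insert $\exp(-\pi\rho^2|\omega|^2)$ and let $\rho\to0$. For $\rho>0$, integrating first in $\omega$ produces $\rho^{-d}\exp(-\pi|\nabla\Phi|^2/\rho^2)$. This is an approximate identity in the variable $\nabla\Phi$. Therefore
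\[
\int\chi X_TZ_T\,d\theta\to\int\chi\Psi\,d\theta,\qquad
\Psi(\theta)=\frac{\ii\alpha_1}{2\pi}\,\frac{\varphi F}{|\det\nabla^2\Phi|}\bigg|_{x=x_*(\theta)}\ne0 .
\]
Being bounded in $L^2(V)$, the sequence $X_TZ_T$ converges weakly to $\Psi$ in that space.

Countably many such balls $V$ cover almost all parameters. One of them contains a set $E$ of positive measure on which the density of $\PP$ is bounded below by a positive constant. Testing against $\mathbf 1_E\overline\Psi/|\Psi|$ gives $\liminf_T\int_E|X_T|\ge C^{-1}\int_E|\Psi|>0$. On the other hand,
\[
\int_E|X_T|\le\delta|E|+\|X_T\|_{L^2(V)}\,\big|E\cap\{|X_T|\ge\delta\}\big|^{1/2}.
\]
For small $\delta$, this forces $\liminf_T\PP(|X_T|\ge\delta)>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pinn}]
Let $\Lambda=\lceil\log^2T\rceil$ and write
\[
\Pi_Tu_T-u=\Pi_Tr_T+(\Pi_T\bar u_T-\bar u_T)+(\bar u_T-u).
\]
The last term is $O(T^{-2})$ in $C^m$. The function $\bar u_T$ is bounded and holomorphic in a complex neighborhood of $\Omega$, uniformly in $T$ and on a box of parameters. Its Legendre series therefore converges geometrically in $C^m$, and the middle term is $O(\exp(-\Lambda/C))$.

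For polynomials $P$ of degree at most $\Lambda$ in each variable, the Markov and Nikolskii inequalities give $\|P\|_{C^m}\le C\Lambda^{2m+d}\|P\|_{L^2}$. By \eqref{eq:proj} and Chebyshev's inequality,
\[
\|\Pi_Tr_T\|_{L^2}\le\Lambda^{d/2}\,T^{-1-d/2}\log T
\]
outside a subset $E_T$ of the box with $|E_T|\le C/\log^2T$. This proves \eqref{eq:cm}. Both $\sum_i|E_{2^i}|$ and $\sum_T|E_T|/T$ converge. So for almost every $\theta$, the set $\{T:\theta\in E_T\}$ contains finitely many powers of two and has a finite sum of reciprocals, hence density zero. The proof for $u_T^{[p]}$ is the same, with bias $O(T^{-2p})$.

For $d\le2$, the claim about the centered mean error is Theorem \ref{thm:sharp} with $p=1$ and $\varphi=1$. For $d\ge3$, Theorem \ref{thm:cov} gives $T^2\int(u_T-u)\to\int B_2$ in probability. The limit is analytic in $\theta$. It is not identically zero, since for $W\at{n-1}=0$ it equals $\frac1{24}\sum_jc_jf''(z_j)|w_j|^2$, summed over layer $n$. Finally, $T\int(u_T-u)\to(v-\frac12)\int\sum_jG_j$ in probability, and the integral is analytic in $\theta$ and positive when all weights are positive.
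\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decoder}]
(a) The vector $s\at1(x)$ is determined by the position of $x$ relative to at most $2TN_1$ hyperplanes, so it takes at most $CT^d$ values. The same is then true of $s\at{n-1}(x)$. Restrict to $|\theta|_\infty\le R$ and $|c_M|\ge1/R$, where $c_M$ is the readout weight of neuron $M$. Fix all parameters except $b_M$.

For each value of $s\at{n-1}$, the count of neuron $M$ jumps at most $2T$ times as $b_M$ varies. The decoder thus sees at most $CT^{d+1}$ different inputs. Since $u(x_0)$ is monotone in $b_M$ with $|\partial u(x_0)/\partial b_M|\ge C^{-1}$, each answer is within $\delta T^{-1-d}$ of $u(x_0)$ only for $b_M$ in an interval of length $C\delta T^{-1-d}$. The event therefore has Lebesgue measure at most $C_R\delta$ in the restricted set, uniformly in $T$. Let $\delta\to0$ and then $R\to\infty$.

(b) Fix a neuron $j$ in layer $l$, and write $y=y\at{l-1}$ and $N=N_{l-1}$. For almost all parameters of the earlier layers, the functions $1$ and the coordinates of $y$ are linearly independent, and $Dy$ has rank $d$ on a dense open subset of $\Omega$. This is clear for $l=1$. Otherwise, by analyticity of the Gram determinant and the minors, one example of each property suffices. For the rank, let each weight matrix consist of a $d\times d$ identity block and zeros. For independence, arrange that $y=(\tanh t,\dots,\tanh Nt)$ with $t=t(x)$ nonconstant. Among $1,\tanh t,\dots,\tanh Nt$, only the last has a pole at $\pi\ii/(2N)$, so independence follows by induction.

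Fix such earlier parameters; constants may now depend on them. Choose interior points $x_0,\dots,x_N$ at which $Dy$ has rank $d$ and whose images are affinely independent. There is $\kappa$ such that
\begin{equation}\label{eq:affine}
\|\ell\|\le\kappa\max_a|\ell(y(x_a))|
\end{equation}
for every affine function $\ell$ on $\R^N$, where $\|\ell\|$ is the Euclidean norm of its coefficients.

Near $x_a$ the map $y$ is bi-Lipschitz, and $|s\at{l-1}-y|\le C/T$. For a large fixed integer $C'$, the map $s\at{l-1}$ is therefore injective on the points of $(C'/T)\Z^d$ near $x_a$. For large $T$ we obtain a set $S_a\subset T^{-1}\Z^N$ of at least $C^{-1}T^d$ values of $s\at{l-1}$, all within $1/(2\kappa)$ of $y(x_a)$.

Let $I\subset\R/\Z$ be an arc of length $\rho=LT^{-d}$, and let $g=\mathbf 1_I-\rho$. Put $g_s=g(Tf(w_j\cdot s+b_j))$. Substituting $t=Tf(w_j\cdot s+b_j)$ for $b_j$ shows that $\int|g_s|\,d\theta_j\le C\rho$ on any fixed box. Let $\chi(\theta_j)\ge0$ be a smooth cutoff equal to one on the box under consideration. Apply Lemma \ref{lem:ibp} on the lines used in Lemma \ref{lem:terms}(b), along which $g_{s'}$ is constant, and then integrate $|g_{s'}|$ across the lines. This gives
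\[
\Big|\int\chi\,g_s\,g_{s'}\,d\theta_j\Big|\le C\rho\,(1+T|s-s'|)^{-N-1}.
\]
Since $T(s-s')\in\Z^N$, summing yields $\int\chi\,(\sum_{s\in S_a}g_s)^2d\theta_j\le C\rho|S_a|$. If no $s\in S_a$ has $Tf(w_j\cdot s+b_j)\in I$ modulo one, the inner sum equals $-\rho|S_a|$. This can happen only for $\theta_j$ in a set of measure at most $C/(\rho|S_a|)\le C/L$.

Apply this to every $a$ and to the arcs $[\frac12-\rho,\frac12)$ and $[\frac12,\frac12+\rho)$. Outside a set of measure $C/L$, each $S_a$ contains a point $s^+$ whose phase is within $\rho$ below a jump of the count, and a point $s^-$ whose phase is within $\rho$ above one.

Let $\theta'$ be consistent and put $\ell(s)=(w_j'-w_j)\cdot s+b_j'-b_j$. Neuron $j$ has the same inputs and the same counts under $\theta$ and $\theta'$. Since $f$ is increasing and $f'$ is locally bounded below, for large $T$ we get
\[
\ell(s^+)\le C\rho/T,\qquad \ell(s^-)\ge-C\rho/T .
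\]
Hence $|\ell(y(x_a))|\le C\rho/T+\|\ell\|/(2\kappa)$ for every $a$, and \eqref{eq:affine} gives
\[
|\theta_j'-\theta_j|=\|\ell\|\le2\kappa CL\,T^{-1-d}.
\]
Thus, for almost all earlier parameters, the measure of the $\theta_j$ for which we have not bounded $|\theta_j'-\theta_j|$ by $L'T^{-1-d}$ tends to zero as first $T\to\infty$ and then $L'\to\infty$. The reverse Fatou lemma and dominated convergence allow integration over the earlier parameters. A union bound over the $M$ neurons completes the proof.
\end{proof}

\end{document}
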